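\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=0.75]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dU}{\frac{\delta U}{\delta m}}
\newcommand{\tod}{\overset{d}{\Longrightarrow}}

\title{Central limit theorem over non-linear functionals of empirical measures: the sharp order of limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flenghi and Jourdain proved a central limit theorem for $U(\frac1N\sum_{i\le N}\delta_{X_i})$ when the $X_i$ are independent and the linear functional derivative of $U$ satisfies growth and continuity conditions, together with a H\"older condition of exponent $\alpha\in(\frac12,1]$ in total variation. Keeping their hypotheses on $U$ and on the marginals, we show that this theorem extends to all $k_N$-wise independent samples if and only if $k_N/N^{1/(2\alpha)}\to\infty$. The counterexample is built from Reed--Solomon codes. For a common atomless marginal and functionals with bounded derivatives and smoothness $s$ in total variation, the threshold is $N^{1/(2s-2)}$ if $\frac32<s\le2$ and $N^{1/s}$ if $s\ge2$.
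\end{abstract}

\section*{Introduction}
This work asks how much independence the $\R^d$-valued random vectors $X_1,\dots,X_N$ must have for
\begin{equation}\label{purpose}
\sqrt N\left(U\left(\frac1N\sum_{i=1}^N\delta_{X_i}\right)-U(\mu)\right)
\end{equation}
to have its usual Gaussian limit, when $U$ is a regular functional of a probability measure.

The study of \eqref{purpose} for i.i.d.\ samples goes back to von Mises \cite{vonMises}. The classical results, such as those of Dudley \cite{Dudley}, ask for differentiability of $U$ in a norm for which the empirical measure converges at rate $N^{-1/2}$. Jourdain and Tse \cite{JT} assumed instead that the linear functional derivative of $U$ is H\"older continuous in total variation with an exponent $\alpha>\frac12$, along with growth and continuity conditions. Flenghi and Jourdain \cite{FJ} carried this approach over to independent non-equidistributed vectors and to Markov chains. These proofs insert the observations one at a time and use the conditional law of each of them given all the preceding ones.

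A sample is \emph{$k$-wise independent} if any $k$ of its members are independent. This leaves most of those conditional laws unspecified. Yet $k=2$ determines the variance of every linear functional, and it suffices for the law of large numbers of Chandra and Goswami \cite{CG} used in \cite{FJ}. For fixed $k$ the linear central limit theorem may fail: see Janson \cite{Janson}, Pruss \cite{Pruss}, Bradley and Pruss \cite{BP} and, recently, Rai\v c \cite{Raic}. These failures disappear when the sample of size $N$ is $k_N$-wise independent with $k_N\to\infty$, however slowly. Under this condition, U-statistics with a bounded kernel behave as in the independent case too (Remark \ref{rempoly}). One could therefore expect $k_N\to\infty$ to be enough in \cite{FJ}.

Our purpose is to show that a power of $N$ is needed, and to find it. Under the hypotheses of \cite[Theorem 2]{FJ} on $U$ and on the marginals, the conclusion of that theorem holds as soon as
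\begin{equation}\label{threshold}
k_N/N^{\frac1{2\alpha}}\longrightarrow\infty .
\end{equation}
Whenever \eqref{threshold} fails, we construct a counterexample with any prescribed atomless marginal. Its derivative at $\mu$ vanishes, and yet \eqref{purpose} converges along a subsequence to any prescribed compactly supported law.

We then measure the effect of additional smoothness. For functionals with bounded derivatives and smoothness $s>1$ in total variation, and for $2\le k\le N/64$, the worst $L^2$ error of linearization over $k$-wise independent samples is of exact order
$$k^{-\gamma(s)}+N^{-1},\qquad \gamma(s)=\min\left(s-1,\tfrac s2\right).$$
For $s>\frac32$ and a common atomless marginal, the threshold for the central limit theorem is accordingly $N^{1/(2\gamma(s))}$. We also show that $k^{-\gamma(s)}$ is the exact worst-case order of approximation of these functionals by polynomials of degree $k$. We know of no earlier result, positive or negative, on \eqref{purpose} for general regular $U$ under a growing order of independence.

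Several ingredients come from elsewhere. Random polynomials over a finite field are the standard source of $k$-wise independence (Joffe \cite{Joffe}). Our way of separating their graphs recalls the weighted bounds of soft decoding \cite{KV}, and sums of bumps placed on a code are used for lower bounds in functional estimation \cite{Nemirovski,KZ}. Exploiting limited independence through low-degree approximation or truncated inclusion--exclusion is customary in pseudorandomness \cite{Bazzi,DGJSV,EGLNV}. Our approximants are extrapolated Bernstein polynomials, an idea of Butzer \cite{Butzer}. Chassagneux, Szpruch and Tse \cite{CST} obtained bias expansions in integer powers of $1/N$ on spaces of measures and applied extrapolation to them; here we need every real order of smoothness. A related approximation problem on the hypercube is studied in \cite{IVX}.

Section \ref{secresults} states the results, each group after the notions it requires. Section \ref{secproofs} contains the proofs.

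\section{Main Results}\label{secresults}
For each $N$ we consider a sample $X_1,\dots,X_N$ in which $X_i$ has law $\nu_i$. Its joint law may depend on $N$, so the samples form a triangular array unless we speak of a sequence. We set
$$\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i},\qquad \bar\nu_N=\frac1N\sum_{i=1}^N\nu_i .$$
We write $m(f)=\int f\,dm$, and $\|\tau\|=|\tau|(\R^d)$ for a signed measure $\tau$. Functionals and their derivatives are always taken jointly measurable. The orders $k_N$ are integers with $2\le k_N\le N$.

\subsection{Functionals with a H\"older Continuous Derivative}
\subsubsection{Wasserstein spaces and the linear functional derivative}
Fix $\ell\ge0$ and put $w(x)=1+|x|^\ell$ and $\|\tau\|_\ell=|\tau|(w)$. Let $\cP$ be the set of probability measures on $\R^d$ and $\cP_\ell=\{m\in\cP:m(w)<\infty\}$. The only property of the Wasserstein distance $W_\ell$ of \cite{FJ} that we use is that $W_\ell(m_n,m)\to0$ exactly when $m_n\to m$ weakly and $m_n(w)\to m(w)$.

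\begin{definition}
A linear functional derivative of $U:\cP_\ell\to\R$ at $m$ is a measurable function $\dU(m,\cdot)$, bounded in absolute value by a multiple of $w$, such that for every $\nu\in\cP_\ell$
$$\lim_{t\downarrow0}\frac{U(m+t(\nu-m))-U(m)}t=\int\dU(m,x)(\nu-m)(dx).$$
\end{definition}
If the derivative exists along the segment $[m,m']$ and is bounded there by a fixed multiple of $w$, then by \cite[Theorem 2.3]{JT}
\begin{equation}\label{ftc}
U(m')-U(m)=\int_0^1\!\!\int\dU(m+t(m'-m),x)(m'-m)(dx)\,dt .
\end{equation}

\subsubsection{Statement of the theorem}
Given $\mu\in\cP_\ell$ and $\alpha\in(\frac12,1]$, the regularity hypotheses of \cite{FJ} are the following.
\begin{itemize}[leftmargin=3.5em]
\item[\textbf{RU1}] $U$ has a linear functional derivative at each point of a $W_\ell$-ball $B(\mu,r)$, $r>0$.
\item[\textbf{RU2}] $|\dU(m,x)|\le C\sqrt{w(x)}$ on $B(\mu,r)\times\R^d$.
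\item[\textbf{RU3}] $\sup_x|\dU(m,x)-\dU(\mu,x)|/\sqrt{w(x)}\to0$ as $W_\ell(m,\mu)\to0$.
\item[\textbf{RU4}] $\dU(\mu,\cdot)$ is continuous at $\mu$-almost every point.
\item[\textbf{RU5}] For $m,m'\in B(\mu,r)$ and $x\in\R^d$,
$$\left|\dU(m',x)-\dU(m,x)\right|\le Cw(x)\|m'-m\|^\alpha+C\big(1+|x|^{\ell(1-\alpha)}\big)\left(\int|y|^\ell|m'-m|(dy)\right)^{\alpha}.$$
\end{itemize}
On the marginals $\nu_i\in\cP_\ell$ we assume:
\begin{itemize}[leftmargin=3.5em]
\item[\textbf{M1}] $\frac1N\sum_{i=1}^N\nu_i\otimes\nu_i$ converges weakly to a probability measure $\eta$.
\item[\textbf{M2}] $\|\sqrt N(\bar\nu_N-\mu)-\sigma\|_\ell\to0$ for a signed measure $\sigma$ with $\|\sigma\|_\ell<\infty$.
\end{itemize}

\begin{teo}[CLT for $k_N$-wise independent r.v.]\label{thmain}
Let $\ell\ge0$, $\mu\in\cP_\ell$ and $\alpha\in(\frac12,1]$.
\begin{enumerate}[label=(\roman*)]
\item Assume \textbf{RU1-5}, \textbf{M1-2} and \eqref{threshold}. If the sample of size $N$ is $k_N$-wise independent for each $N$, then, with $f=\dU(\mu,\cdot)$,
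$$\sqrt N\big(U(\mu_N)-U(\mu)\big)\tod\mathcal N\big(\sigma(f),\ \mu(f^2)-\eta(f\otimes f)\big).$$
\item Assume that \eqref{threshold} fails and that $\mu$ is atomless. Let $\rho$ be a compactly supported probability measure on $\R$. There exist $k_N$-wise independent samples with all marginals equal to $\mu$, a functional $U$ satisfying \textbf{RU1-5} with $\dU(\mu,\cdot)=0$, and integers $N_1<N_2<\cdots$ such that
\begin{equation}\label{badlimit}
\sqrt{N_j}\big(U(\mu_{N_j})-U(\mu)\big)\tod\rho .
\end{equation}
\end{enumerate}
\end{teo}

\begin{remark}
For $k_N=N$, part (i) contains \cite[Theorem 2]{FJ}; the tail condition \textbf{TX} assumed there is not needed. In (ii), \textbf{M1-2} hold with $\eta=\mu\otimes\mu$ and $\sigma=0$, so the formula in (i) would give the limit $\delta_0$. The failure is not due to this degeneracy. Taking $\rho=\delta_1$ in our example and adding $m(\varphi)$ to $U$, with $\varphi$ bounded and continuous, produces the subsequential limit $\mathcal N(1,\mathrm{Var}_\mu\varphi)$ in place of $\mathcal N(0,\mathrm{Var}_\mu\varphi)$.
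\end{remark}

\subsection{Smoother Functionals}
\subsubsection{Higher derivatives, polynomials and sparse independence}
In this subsection $\ell=0$. Write $s>1$ as $s=p+\alpha$, with $p\ge1$ an integer and $\alpha\in(0,1]$.

\begin{definition}
A functional $U=U^{(0)}:\cP\to\R$ belongs to $\cC^s$ if there are functions $U^{(j)}:\cP\times(\R^d)^j\to\R$, $1\le j\le p$, such that $U^{(j)}(m,\mathbf y,\cdot)$ is a linear functional derivative of $U^{(j-1)}(\cdot,\mathbf y)$ at every $m$, and if for some finite $L$
$$\max_{0\le j\le p}\sup|U^{(j)}|\le L,\qquad \sup_{\mathbf y}|U^{(p)}(m,\mathbf y)-U^{(p)}(m',\mathbf y)|\le L\|m-m'\|^\alpha\quad(m,m'\in\cP).$$
Once versions of the derivatives are chosen, $\|U\|_s$ denotes the least such $L$.
\end{definition}
For $\frac32<s\le2$ this is the global form of \textbf{RU1}, \textbf{RU2} and \textbf{RU5} with $\ell=0$. By \eqref{ftc}, $\|U\|_{s'}\le2\|U\|_s$ for $1<s'\le s$. The linearization error is
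$$\cR_N(U)=U(\mu_N)-U(\bar\nu_N)-\int U^{(1)}(\bar\nu_N,x)(\mu_N-\bar\nu_N)(dx).$$
A \emph{polynomial of degree at most $k$} is a functional $T(m)=\int\phi\,dm^{\otimes k}$ with a bounded measurable kernel $\phi$.

If the initial segments of one infinite sequence are $k_N$-wise independent with $k_N\to\infty$, the sequence is independent. Sequences therefore need a different notion. For $\lambda\ge1$, we call $(X_i)_{i\ge1}$ \emph{$\lambda$-sparsely independent} if $X_{i_1},\dots,X_{i_n}$ are independent whenever $i_1<\dots<i_n$ and $i_j\ge j^\lambda$ for all $j$. This is independence for $\lambda=1$, and the condition weakens as $\lambda$ grows.

\subsubsection{Statement of the theorems}
We write $\gamma=\gamma(s)=\min(s-1,s/2)$. The constants $c_s,C_s\in(0,\infty)$ depend only on $s$.

\begin{teo}[Linearization error]\label{therror}
Let $s>1$ and $2\le k\le N$.
\begin{enumerate}[label=(\roman*)]
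\item For every $k$-wise independent sample and every $U\in\cC^s$,
$$\|\cR_N(U)\|_{L^2}\le C_s\|U\|_s\,(k^{-\gamma}+N^{-1}).$$
\item If $N\ge64k$ and $\mu$ is atomless, there are a $k$-wise independent sample with marginals $\mu$ and a functional with $\|U\|_s\le1$ such that $\|\cR_N(U)\|_{L^2}\ge c_s(k^{-\gamma}+N^{-1})$.
\end{enumerate}
\end{teo}

\begin{teo}[CLT in $\cC^s$]\label{thsmooth}
Let $s>\frac32$ and let all marginals be equal to $\mu\in\cP$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the samples are $k_N$-wise independent with $k_N/N^{1/(2\gamma)}\to\infty$, or that they are the initial segments of a $\lambda$-sparsely independent sequence with $\lambda<2\gamma$. Then for every $U\in\cC^s$
$$\sqrt N\big(U(\mu_N)-U(\mu)\big)\tod\mathcal N\big(0,\mathrm{Var}_\mu\,U^{(1)}(\mu,\cdot)\big).$$
\item Let $\mu$ be atomless and let $\rho$ be a compactly supported probability measure on $\R$. If $k_N/N^{1/(2\gamma)}\not\to\infty$, then \eqref{badlimit} holds for some $k_N$-wise independent samples, some subsequence and some $U\in\cC^s$ with $U^{(1)}(\mu,\cdot)=0$. Moreover $m\mapsto U^{(1)}(m,\cdot)$ is continuous from the weak topology to $(C_b(\R^d),\|\cdot\|_\infty)$. There is also such an example whose samples are the initial segments of a $2\gamma$-sparsely independent sequence.
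\end{enumerate}
\end{teo}

\begin{teo}[Polynomial approximation]\label{thjackson}
Let $s>1$.
\begin{enumerate}[label=(\roman*)]
\item If $k\ge1$ and $\|U\|_s\le1$, there is a polynomial $T$ of degree at most $k$, with kernel bounded by $C_s$, such that $\sup_{\cP}|U-T|\le C_sk^{-\gamma}$.
\item For every $k\ge2$ there is $U$ with $\|U\|_s\le1$ such that $\sup_{\cP}|U-T|\ge c_sk^{-\gamma}$ for all polynomials $T$ of degree at most $k$.
\end{enumerate}
\end{teo}
On a simplex of fixed finite dimension, Jackson's theorem gives the faster rate $k^{-s}$.

\begin{remark}\label{rempoly}
If $U$ is a polynomial of degree at most $n$, each term in the expansion of $\cR_N(U)^2$ involves at most $2n$ observations. Under $2n$-wise independence, $\|\cR_N(U)\|_{L^2}$ is thus the same as under independence, which is $O(1/N)$ by Lemma \ref{lemind} below. With Lemma \ref{lemlin}, the conclusion of Theorem \ref{thsmooth}(i) holds for such $U$ whenever $k_N\to\infty$.
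\end{remark}

\section{Proof of the Results}\label{secproofs}
We begin with the counterexamples. After two lemmas we treat the classes $\cC^s$, and we end with the unbounded derivatives allowed in Theorem \ref{thmain}. Throughout, $X_1',\dots,X_N'$ are independent with laws $\nu_1,\dots,\nu_N$, and $\mu_N'$ is their empirical measure. Constants may change from line to line.

\subsection{The Counterexamples}
Call $V$ \emph{cylindrical} if $V(m)=F((m(\varphi_z))_z)$ for finitely many bounded continuous $\varphi_z$ and a function $F$ that is smooth near the closure of the range of $(m(\varphi_z))_z$. For such $V$ we always use the versions
$$V^{(j)}(m,y_1,\dots,y_j)=\sum_{z_1,\dots,z_j}\partial_{z_1}\cdots\partial_{z_j}F\big((m(\varphi_z))_z\big)\,\varphi_{z_1}(y_1)\cdots\varphi_{z_j}(y_j),$$
and we set $|V|_j=\max_{i\le j}\sup|V^{(i)}|$. If $\varphi_z\ge0$ and $\sum_z\varphi_z\le1$, a common bound on the partial derivatives of $F$ of order $j$ is also a bound on $V^{(j)}$. By \eqref{ftc}, the increment of $V^{(p)}$ between $m$ and $m'$ is at most $\min(2|V|_p,|V|_{p+1}\|m-m'\|)$. Hence
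\begin{equation}\label{interp}
\|V\|_s\le2|V|_p^{1-\alpha}|V|_{p+1}^\alpha .
\end{equation}
Put $\gamma_0(t)=t/2$ and $\gamma_1(t)=t-1$, so that $\gamma=\min(\gamma_0,\gamma_1)$.

\begin{prop}\label{propRS}
Let $\mu$ be atomless, $k\ge2$, $N\ge64k$, $\varepsilon\in(0,1)$ and $\iota\in\{0,1\}$. Let $\rho$ be a probability measure on $[-1,1]$. There are a $k$-wise independent sample of size $N$ with marginals $\mu$, a random variable $B$ and a cylindrical functional $V$ such that:
\begin{enumerate}[label=(\alph*)]
\item $V$ and all its derivatives vanish on a weak neighbourhood of $\mu$;
\item $|V|_j\le C_jk^{\gamma_\iota(j)}$ for $j\ge1$, where $C_j$ depends only on $j$;
\item $\PP(V(\mu_N)=B)\ge1-\varepsilon$, and the distribution functions of $B$ and $\rho$ differ by at most $\varepsilon$.
\end{enumerate}
If $\rho=\delta_1$, then $B=1$ and $V\ge0$.
\end{prop}
Since $\gamma_\iota$ is affine, (b) and \eqref{interp} give
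\begin{equation}\label{normV}
\|V\|_s\le C_sk^{\gamma(s)},
\end{equation}
provided that we take $\iota=1$ for $s\le2$ and $\iota=0$ for $s>2$. We always make this choice when applying the proposition.

\begin{proof}
\textbf{FIRST STEP: the sample.}\quad Fix a prime $q\ge N^2/\varepsilon$. Split $\R^d$ into Borel sets $A_z$, $z\in\F_q^2$, each of mass $q^{-2}$. Choose compact sets $K_z\subset A_z$ with $\mu(\bigcup_zK_z)\ge1-\varepsilon/(2N)$. Choose continuous functions $\varphi_z:\R^d\to[0,1]$ with disjoint supports such that $\varphi_z=1$ on $K_z$.

Let $P$ be uniform among the polynomials over $\F_q$ of degree less than $k$. Let $T_i,Y_i^*$, $1\le i\le N$, be uniform on $\F_q$, all these objects being independent. Define
$$Y_i=\begin{cases}P(T_i)&\text{if }T_i\notin\{T_1,\dots,T_{i-1}\},\\ Y_i^*&\text{otherwise,}\end{cases}\qquad Z_i=(T_i,Y_i).$$
By Lagrange interpolation, the values of $P$ at $k$ or fewer distinct points are independent and uniform. So, given $T_1,\dots,T_N$, any $k$ of the $Y_i$ are independent and uniform. Hence any $k$ of the $Z_i$ are independent and uniform on $\F_q^2$. Take further independent vectors $\zeta_{i,z}$ with laws $\mu(\cdot\mid A_z)$ and set $X_i=\zeta_{i,Z_i}$. This sample is $k$-wise independent with marginals $\mu$.

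\medskip
\textbf{SECOND STEP: the functional.}\quad Let $\Sigma=\{x\in\R_+^{\F_q^2}:\sum_zx_z\le1\}$. Write $x(S)=\sum_{z\in S}x_z$ and
$$H(x)=\sum_z\frac{kx_z^2}{1+\iota kx_z}.$$
Fix smooth functions $\chi,\psi:\R\to[0,1]$, independent of all the parameters, with $\chi=1$ on $(-\infty,\frac1{64}]$, $\chi=0$ on $[\frac1{32},\infty)$, $\psi=0$ on $(-\infty,\frac23]$ and $\psi(1)=1$. For $a\in\F_q=\{0,\dots,q-1\}$ let $b(a)$ be the quantile of $\rho$ of order $(a+\frac12)/q$. Denoting by $\Gamma_Q\subset\F_q^2$ the graph of a polynomial $Q$, we set
$$F(x)=\sum_{\deg Q<k}b(Q(0))\,\chi(H(x))\,\psi(x(\Gamma_Q)),\qquad V(m)=F\big((m(\varphi_z))_z\big),\qquad B=b(P(0)).$$

For every $Q$ we have $\sum_{z\in\Gamma_Q}\mu(\varphi_z)\le\frac1q+\frac\varepsilon{2N}<\frac23$. This gives (a).

With probability at least $1-\frac{N^2}{2q}-\frac\varepsilon2\ge1-\varepsilon$, the $T_i$ are distinct and $X_i\in K_{Z_i}$ for all $i$. On this event $x=(\mu_N(\varphi_z))_z$ has exactly $N$ non-zero coordinates. They equal $1/N$ and lie on $\Gamma_P$. Thus $H(x)\le k/N\le\frac1{64}$ and $x(\Gamma_P)=1$. Two distinct graphs share fewer than $k$ points, so $x(\Gamma_Q)\le k/N$ for $Q\ne P$. Therefore $V(\mu_N)=B$. The distribution function of $B$ is within $1/q$ of that of $\rho$. This gives (c), and the last assertion is clear.

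\medskip
\textbf{THIRD STEP: the derivatives.}\quad All derivatives of $F$ vanish where $H>\frac1{32}$. Let $x\in\Sigma$ satisfy $H(x)\le\frac1{32}$. If $|S|\le k$, the Cauchy--Schwarz inequality yields
$$x(S)^2\le H(x)\sum_{z\in S}\frac{1+\iota kx_z}k\le2H(x)\le\frac1{16}.$$
Taking $S=\Gamma_Q\cap\Gamma_{Q'}$ with $Q\ne Q'$, we get $x(\Gamma_Q)+x(\Gamma_{Q'})\le\frac54<\frac43$. So at most one $Q$ has $x(\Gamma_Q)\ge\frac23$, and all other summands of $F$ vanish near $x$. It remains to bound the derivatives of a single summand.

The partial derivatives of order $j$ of $\psi(x(\Gamma_Q))$ are bounded by $C_j$. For $\chi(H)$ we use Fa\`a di Bruno's formula.
\begin{itemize}
\item If $\iota=1$, then $H(x)=\frac1k\sum_z\vartheta(kx_z)$ with $\vartheta(t)=t-1+\frac1{1+t}$. Every derivative of $\vartheta$ of positive order is bounded on $\R_+$. The partial derivatives of $H$ of order $j\ge1$ are thus at most $C_jk^{j-1}$, and the same follows for $\chi(H)$.
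\item If $\iota=0$, then $\partial_zH=2kx_z\le2\sqrt{kH(x)}\le\sqrt k$. The second partial derivatives of $H$ are at most $2k$, and the higher ones vanish. The partial derivatives of $\chi(H)$ of order $j$ are thus at most $C_jk^{j/2}$.
\end{itemize}
Leibniz's rule now gives (b).
\end{proof}

\begin{proof}[Proof of Theorems \ref{thsmooth}(ii) and \ref{thmain}(ii)]
As $U$ may be multiplied by a constant, we assume that $\rho$ is carried by $[-1,1]$. Choose $a>0$ such that $\mathbb S=\{N:k_N\le aN^{1/(2\gamma)}\}$ is infinite. Put $\kappa_N=\lceil aN^{1/(2\gamma)}\rceil$. Since $\gamma>\frac12$, we have $2\le\kappa_N\le N/64$ for large $N$.

\medskip
\textbf{FIRST STEP: one functional for all scales.}\quad Set $N_0=1$. We construct inductively integers $N_j\in\mathbb S$, $j\geq1$, and cylindrical functionals $U_j$, each vanishing with all its derivatives near $\mu$.

Let $O_j$ be a weak neighbourhood of $\mu$ on which $U_1,\dots,U_{j-1}$ and all their derivatives vanish. It contains a set $\{m:\max_{i\le n}|m(f_i)-\mu(f_i)|\le\delta\}$ with $f_i\in C_b(\R^d)$ and $\delta>0$. So there is a cylindrical $G_j:\cP\to[0,1]$ which equals $1$ near $\mu$ and vanishes, with all its derivatives, outside $O_j$.

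For a large $N_j\in\mathbb S$, apply Proposition \ref{propRS} with $N=N_j$, $k=\kappa_{N_j}$ and $\varepsilon=2^{-j}$. This provides $V_j$, $B_j$ and a sample $(X_i^j)_{i\le N_j}$, whose empirical measure we denote by $\mu^j$. Set $U_j=k^{-\gamma}G_jV_j$.

In the Leibniz expansion of $(G_jV_j)^{(p)}$, the only term containing $V_j^{(p)}$ is $G_jV_j^{(p)}$. The lower derivatives of $V_j$ are Lipschitz in total variation with constant $|V_j|_p$. Since $0\le G_j\le1$, we obtain
$$|G_jV_j|_p\le C(G_j)|V_j|_p,\qquad\|G_jV_j\|_s\le\|V_j\|_s+C(G_j)|V_j|_p .$$
Here $|V_j|_p\le C_pk^{\gamma_\iota(p)}=o(k^\gamma)$, because $p<s$. Also $\PP(G_j(\mu^j)\ne1)\le C(G_j)/N_j$, by pairwise independence and Chebyshev's inequality. In view of \eqref{normV}, we can fix $N_j>N_{j-1}^3$ so large that
\begin{equation}\label{choices}
|U_j|_p\le2^{-j}/N_{j-1},\qquad\|U_j\|_s\le C_s,\qquad\PP(G_j(\mu^j)\ne1)\le2^{-j}.
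\end{equation}

Let $U=a^\gamma\sum_jU_j$. By \eqref{choices} the series can be differentiated $p$ times term by term, with uniform convergence. In particular $U(\mu)=0$, $U^{(1)}(\mu,\cdot)=0$, and $U^{(1)}$ has the stated continuity. By the choice of $O_j$, for each $m$ at most one of the functions $U_j^{(p)}(m,\cdot)$ is non-zero. An increment of $U^{(p)}$ therefore involves at most two indices $j$, and $U\in\cC^s$.

\medskip
\textbf{SECOND STEP: the limit.}\quad With probability at least $1-2^{1-j}$, both $G_j(\mu^j)=1$ and $V_j(\mu^j)=B_j$. In that case $U_i(\mu^j)=0$ for $i<j$. Moreover $\sum_{i>j}|U_i|\le1/N_j$ everywhere. On this event, then,
$$\sqrt{N_j}\,U(\mu^j)=a^\gamma\sqrt{N_j}\,\kappa_{N_j}^{-\gamma}B_j+O(N_j^{-1/2}).$$
The factor in front of $B_j$ tends to $1$, so $\sqrt{N_j}\,U(\mu^j)\tod\rho$. We take $(X_i^j)_{i\le N_j}$ as the sample of size $N_j$, and i.i.d.\ samples for all other sizes. This proves the assertion about arrays. For $s=1+\alpha$, the restriction of $U$ to $\cP_\ell$ satisfies \textbf{RU1-5}, which proves Theorem \ref{thmain}(ii).

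\medskip
\textbf{THIRD STEP: a single sequence.}\quad Run the construction with $a=1$ and $\mathbb S=\mathbb N$, taking the samples for different $j$ independent. Set $X_i=X_i^j$, where $j\ge1$ is the least index with $i\le N_j$. If $i_n\ge n^{2\gamma}$ for all $n$, at most $\kappa_{N_j}$ of the $i_n$ lie in $[1,N_j]$. The sequence is therefore $2\gamma$-sparsely independent. Finally $\|\mu_{N_j}-\mu^j\|\le2N_{j-1}/N_j=o(N_j^{-1/2})$, and $U$ is Lipschitz in total variation. So \eqref{badlimit} holds.
\end{proof}

\subsection{Independent Samples and Linear Functionals}
We use the interpolation of \cite{JT,FJ} between $\bar\nu_N$ and $\mu_N'$:
\begin{equation}\label{path}
\xi_i=\delta_{X_i'}-\nu_i,\qquad m_j=\bar\nu_N+\frac1N\sum_{i\le j}\xi_i\in\cP,\qquad0\le j\le N .
\end{equation}

\begin{lemma}\label{lemind}
Let $s>1$ and $\|U\|_s\le1$. For an independent sample, $\|\cR_N(U)\|_{L^2}\le CN^{-\min(s-1,1)}$ with an absolute constant $C$. In particular, the same bound holds for $|\E U(\mu_N')-U(\bar\nu_N)|$.
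\end{lemma}
\begin{proof}
We may suppose that $s=1+\alpha\le2$. Let $D(m,y)=\int U^{(1)}(m,\cdot)\,d(\delta_y-m)$. Then $|D(m,y)-D(m',y)|\le4\|m-m'\|^\alpha$, and by \eqref{ftc}
\begin{equation}\label{taylor}
\left|U(m')-U(m)-\int D(m,\cdot)\,d(m'-m)\right|\le\|m'-m\|^{1+\alpha}.
\end{equation}
Summing along \eqref{path} gives, for $j\le N$,
\begin{equation}\label{telescope}
\left|U(m_j)-U(\bar\nu_N)-\frac1N\sum_{i\le j}\int D(m_{i-1},\cdot)\,d\xi_i\right|\le4N^{-\alpha}.
\end{equation}
Up to an error $4N^{-\alpha}$, $\cR_N(U)$ is thus the sum of the martingale increments $\frac1N\int(D(m_{i-1},\cdot)-D(\bar\nu_N,\cdot))\,d\xi_i$. As $X_i'$ is independent of $m_{i-1}$, it suffices to prove that, for all $j$ and $y$,
\begin{equation}\label{goal}
\E\big(D(m_j,y)-D(\bar\nu_N,y)\big)^2\le CN^{1-2\alpha}.
\end{equation}
Changing one observation changes $D(m_j,y)$ by at most $8N^{-\alpha}$. By the Efron--Stein inequality, its variance is at most $CN^{1-2\alpha}$.

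For its mean, let $U_t(m)=U((1-t)m+t\delta_y)$ with $t\in[0,1]$. Since $\|U_t\|_s\le1$, \eqref{telescope} applied to $U_t$ shows that $|\E U_t(m_j)-U_t(\bar\nu_N)|\le4N^{-\alpha}$. By \eqref{taylor}, $|U_t(m)-U_0(m)-tD(m,y)|\le4t^{1+\alpha}$. Hence, for $t>0$,
$$|\E D(m_j,y)-D(\bar\nu_N,y)|\le8t^\alpha+8N^{-\alpha}/t .$$
For $t=N^{-1/2}$ this is at most $16N^{1/2-\alpha}$, because $\alpha\le1$. This proves \eqref{goal}.
\end{proof}

The next lemma is the usual method of moments.

\begin{lemma}\label{lemlin}
Assume \textbf{M1-2} and $k_N$-wise independence with $k_N\to\infty$. Let $f$ be measurable with $f^2\le Cw$. Suppose that $f$ is continuous $\mu$-almost everywhere, or that $\nu_i=\mu$ for all $i$. Then
$$\sqrt N(\mu_N-\mu)(f)\tod\mathcal N\big(\sigma(f),\mu(f^2)-\eta(f\otimes f)\big).$$
\end{lemma}
\begin{proof}
By \textbf{M2}, $\sqrt N(\bar\nu_N-\mu)(f)\to\sigma(f)$, and both marginals of $\eta$ are $\mu$. Let $S_N(f)=\sqrt N(\mu_N-\bar\nu_N)(f)$, and suppose first that $f$ is bounded. Once $k_N\ge n$, the first $n$ cumulants of $S_N(f)$ are those of the independent case. The variance tends to $\mu(f^2)-\eta(f\otimes f)$, and the cumulant of order $n\ge3$ is $O(N^{1-n/2})$. So all moments converge to the Gaussian ones.

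In general put $f_t=(f\wedge t)\vee(-t)$. Pairwise independence and \textbf{M2} give $\limsup_N\E S_N(f-f_t)^2\le\mu((f-f_t)^2)$, which tends to $0$ as $t\to\infty$. The limiting variance for $f_t$ tends to that for $f$ by dominated convergence.
\end{proof}

\subsection{Smoother Functionals}
\begin{proof}[Proof of Theorem \ref{thjackson}]
\textbf{FIRST STEP: the approximants.}\quad Let $\|U\|_s\le1$. Fix a smooth $\chi:\R\to[0,1]$ supported in $[\frac12,2]$ with $\chi(1)=1$. For an integer $n\ge1$ set
$$T_n(m)=\sum_{L=1}^{2n}e^{-n}\frac{n^L}{L!}\,\chi\Big(\frac Ln\Big)\int U\Big(\frac1L\sum_{a=1}^L\delta_{y_a}\Big)\,m^{\otimes L}(dy).$$
This is a polynomial of degree at most $2n$ with kernel bounded by $1$. We claim that for each finitely supported $m$ there is a real polynomial $Q$ of degree at most $p$, not depending on $n$, such that
\begin{equation}\label{claim}
Q(0)=U(m),\qquad|T_n(m)-Q(1/n)|\le C_sn^{-\gamma}\quad(n\ge1).
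\end{equation}
Assume this for the moment. Solve the Vandermonde system $\sum_{a=1}^{p+1}c_aa^{-j}=1_{\{j=0\}}$, $0\le j\le p$. Take $T=\sum_ac_aT_{an}$ with $n=\lfloor k/(2p+2)\rfloor$, or $T=0$ if $n=0$. Then $|U-T|\le C_sk^{-\gamma}$ at all finitely supported measures. For a general $m$, evaluate this bound at the empirical measure of $N$ independent draws from $m$, take expectations and let $N\to\infty$. Lemma \ref{lemind}, applied to $U$ and to a multiple of $T$, gives (i).

\medskip
\textbf{SECOND STEP: proof of \eqref{claim} for $s\le2$.}\quad Write $m=\sum_{i=1}^Kx_i\delta_{y_i}$ with distinct $y_i$. For $\varsigma>0$ and a function $v$ on $\R_+^K$, let $[v]_\varsigma$ be the least constant which bounds both
\begin{itemize}
\item the partial derivatives of $v$ of orders $0,\dots,\lceil\varsigma\rceil-1$, and
\item the H\"older constants of exponent $\varsigma-\lceil\varsigma\rceil+1$ of those of top order, for the norm $|z|_1=\sum_i|z_i|$.
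\end{itemize}
The Taylor polynomial of degree $\lceil\varsigma\rceil-1$ at $z$ then approximates $v(z')$ within $[v]_\varsigma|z'-z|_1^\varsigma$. Define
$$u(z)=\chi(|z|_1)\,U\Big(\sum_i\frac{z_i}{|z|_1}\delta_{y_i}\Big),\qquad u(0)=0 .$$
Then $[u]_s\le C_s$, \emph{whatever $K$ is}. Indeed, $|z|_1$ is linear on $\R_+^K$. On $\{|z|_1\ge\frac14\}$, the partial derivatives of order $j\ge1$ of $z/|z|_1$ are vectors with zero sum and $\ell^1$-norm at most $C_j$. The $j$-th differential of $U$ on the simplex is the form $(\tau_1,\dots,\tau_j)\mapsto\int U^{(j)}d\tau_1\cdots d\tau_j$, whose norm is at most $1$ and which is $\alpha$-H\"older for $j=p$. The chain and Leibniz rules give the bound.

Let $h=1/n$, let $\Pi_i$ be independent Poisson processes of rate one, and let $(e_i)$ be the canonical basis. Put
$$M_t=h\sum_i\Pi_i(tx_i/h)e_i-tx,\qquad t\in[0,1].$$
Then $x+M_t\in\R_+^K$. Conditioning on the total number of jumps shows that $T_n(m)=\E u(x+M_1)$. For $v\in C_b^1(\R_+^K)$ and $z\in x+\R_+^K$, Dynkin's formula reads
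\begin{equation}\label{dynkin}
\E v(z+M_t)-v(z)=h\int_0^t\E Av(z+M_{t'})\,dt',\qquad Av(z)=\sum_ix_i\frac{v(z+he_i)-v(z)-h\partial_iv(z)}{h^2}.
\end{equation}
If $s\le2$, then $|Au|\le C_sh^{s-2}$. So \eqref{claim} holds with the constant polynomial $Q=U(m)$.

\medskip
\textbf{THIRD STEP: proof of \eqref{claim} for $s>2$.}\quad Write $s=2J+\beta$ with $J\ge1$ an integer and $\beta\in(0,2]$. If $\varsigma>2$ and $[v]_\varsigma<\infty$, then
\begin{equation}\label{Aint}
Av(z)=\sum_ix_i\int_0^1(1-\theta)\,\partial_i^2v(z+\theta he_i)\,d\theta,\qquad\text{so that}\quad[Av]_{\varsigma-2}\le[v]_\varsigma .
\end{equation}
By \eqref{dynkin}, the $j$-th derivative of $t\mapsto\E u(x+M_t)$ is $h^j\E A^ju(x+M_t)$ for $j\le J$. Taylor's formula gives
\begin{equation}\label{expansion}
\Big|T_n(m)-\sum_{j=0}^J\frac{h^j}{j!}A^ju(x)\Big|\le h^J\sup_{t\le1}\big|\E A^Ju(x+M_t)-A^Ju(x)\big| .
\end{equation}

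We need the supremum to be $O(h^{\beta/2})$. The vector $M_t$ need not be small in $\ell^1$, so we interpolate along one coordinate at a time. Let $v=A^{J-1}u$, fix $t$, and set
$$g_i(r)=\E v(x+re_i+M_t)-v(x+re_i),\qquad r\ge0 .$$
By \eqref{Aint}, $[g_i]_{2+\beta}\le C_s$. By \eqref{dynkin} and $[Av]_\beta\le C_s$, we also have $[g_i]_\beta\le C_sh$. For $\tau>0$ the difference
$$\Delta g=2g(r)-5g(r+\tau)+4g(r+2\tau)-g(r+3\tau)$$
equals $\tau^2g''(r)$ on polynomials of degree at most $3$, and so vanishes on affine functions. The two bounds on $g_i$ therefore give
$$|\Delta g_i-\tau^2g_i''(r)|\le C_s\tau^{2+\beta},\qquad|\Delta g_i|\le C_sh\tau^\beta .$$
With $\tau=\sqrt h$ we get $\sup|g_i''|\le C_sh^{\beta/2}$. By \eqref{Aint},
$$\E A^Ju(x+M_t)-A^Ju(x)=\sum_ix_i\int_0^1(1-\theta)g_i''(\theta h)\,d\theta .$$
So the right-hand side of \eqref{expansion} is at most $C_sh^{J+\beta/2}=C_sh^{s/2}$.

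Next let $1\le j\le J$. By \eqref{Aint}, $2^jA^ju(x)$ is an average, with weights not depending on $h$, of the numbers
$$\partial_{i_1}^2\cdots\partial_{i_j}^2u\big(x+h(\theta_1e_{i_1}+\dots+\theta_je_{i_j})\big),\qquad\theta_1,\dots,\theta_j\in[0,1].$$
Expanding at $x$ shows that $h^jA^ju(x)$ is within $C_sh^{s-j}\le C_sh^{s/2}$ of a fixed polynomial in $h$, of degree at most $p-j$ and without constant term. Since $u(x)=U(m)$, \eqref{claim} follows.

\medskip
\textbf{FOURTH STEP: the lower bound.}\quad Apply Proposition \ref{propRS} with any atomless $\mu$, $\rho=\delta_1$ and $\varepsilon=\frac12$, and put $U=V/\|V\|_s$. By \eqref{normV},
\begin{equation}\label{lower}
U(\mu)=0,\qquad U^{(1)}(\mu,\cdot)=0,\qquad\E U(\mu_N)\ge c_sk^{-\gamma}.
\end{equation}
If $N$ is chosen large enough in terms of $k$ and $s$, Lemma \ref{lemind} gives $\E U(\mu_N')\le\frac12c_sk^{-\gamma}$. For a polynomial $T$ of degree at most $k$, $k$-wise independence implies $\E T(\mu_N)=\E T(\mu_N')$. Hence $\sup|U-T|\ge\frac14c_sk^{-\gamma}$.
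\end{proof}

\begin{proof}[Proof of Theorem \ref{therror}]
We prove a slightly stronger form of (i). Given any sample, draw $k$ indices uniformly from $\{1,\dots,N\}$ with replacement. Let $\pi_k$ be the probability that the observations indexed by the resulting set are not independent. We show that
\begin{equation}\label{robust}
\|\cR_N(U)\|_{L^2}\le C_s\|U\|_s\big(k^{-\gamma}+N^{-1}+\sqrt{\pi_k}\big).
\end{equation}
Suppose that $\|U\|_s\le1$. The functional $R(m)=U(m)-U(\bar\nu_N)-\int U^{(1)}(\bar\nu_N,\cdot)\,d(m-\bar\nu_N)$ has $\|R\|_s\le4$. Theorem \ref{thjackson} provides a polynomial $T$ of degree at most $n=\lfloor k/2\rfloor$, with kernel $|\phi|\le C_s$, such that $|R-T|\le C_sk^{-\gamma}$. Now
$$T(\mu_N)^2=N^{-2n}\sum_{i_1,\dots,i_{2n}}\phi(X_{i_1},\dots,X_{i_n})\,\phi(X_{i_{n+1}},\dots,X_{i_{2n}}).$$
All but a proportion at most $\pi_k$ of the terms have the same expectation as for the independent sample. Therefore $\E T(\mu_N)^2\le\E T(\mu_N')^2+C_s\pi_k$, and
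$$\|R(\mu_N)\|_{L^2}\le\|R(\mu_N')\|_{L^2}+C_s(k^{-\gamma}+\sqrt{\pi_k}).$$
Lemma \ref{lemind} and $N^{-\min(s-1,1)}\le k^{-\gamma}+N^{-1}$ give \eqref{robust}. Under $k$-wise independence $\pi_k=0$, which is (i).

For (ii), the functional in \eqref{lower} has $\E\cR_N(U)\ge c_sk^{-\gamma}$ for every $N\ge64k$. If $\mu(A)=\frac12$, the functional $U(m)=(m(A)-\frac12)^2$ has bounded norm and $\E\cR_N(U)=1/(4N)$. One of these two examples, normalized, gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thsmooth}(i)]
For arrays, Theorem \ref{therror} shows that $\sqrt N\cR_N(U)\to0$ in $L^2$, and Lemma \ref{lemlin} treats the linear term.

For a sequence, discard the first $n_0=\lfloor N^{1/4}\rfloor$ observations. This changes $U(\mu_N)$ by $O(n_0/N)=o(N^{-1/2})$. The remaining $N-n_0$ observations are $\lfloor n_0^{1/\lambda}\rfloor$-wise independent, so Lemma \ref{lemlin} applies to them.

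Take $k=\lfloor(N/12)^{1/\lambda}\rfloor$, with $N$ large. If indices $n_0<i_1<i_2<\cdots$ give a dependent family, then $i_j<j^\lambda$ for some $j$, and necessarily $j>n_0^{1/\lambda}$. In that case at least $j$ of the $k$ draws fall below $j^\lambda$. For the remaining sample, then,
$$\pi_k\le\sum_{n_0^{1/\lambda}<j\le k}\binom kj\Big(\frac{2j^\lambda}N\Big)^j\le\sum_{j>n_0^{1/\lambda}}\Big(\frac{2ek^\lambda}N\Big)^j\le\sum_{j>n_0^{1/\lambda}}2^{-j}=o(1/N).$$
Since $\lambda<2\gamma$, we have $k^{-\gamma}=o(N^{-1/2})$. By \eqref{robust} the linearization error is negligible.
\end{proof}

\subsection{Unbounded Derivatives}
In Theorem \ref{thmain}(i), one large observation can push a uniformly drawn subsample out of $B(\mu,r)$. We therefore subsample with intensity proportional to $w(X_i)$. The selection then depends on the data, and the next lemma replaces the comparison of polynomials.

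\begin{lemma}\label{lembonf}
Let $\omega_1,\dots,\omega_N$ be $k$-wise independent random elements of a measurable space with a distinguished measurable point $\partial$. Suppose that $\sum_i\PP(\omega_i\ne\partial)\le k/(4e)$. Let $\omega_1',\dots,\omega_N'$ be independent with the same marginals. Then $|\E F(\omega)-\E F(\omega')|\le2^{1-k}$ for every measurable $F$ with $|F|\le1$.
\end{lemma}
\begin{proof}
Let $\omega^J$ be obtained from $\omega$ by putting $\partial$ in the coordinates outside $J$. Set $F_I=\sum_{J\subset I}(-1)^{|I\setminus J|}F(\omega^J)$, so that $F(\omega)=\sum_IF_I$ by M\"obius inversion. Grouping the sets of size at least $k$ according to their $k$ smallest elements gives
$$F(\omega)=\sum_{|I|<k}F_I+\sum_{|I|=k}\ \sum_{J\subset I}(-1)^{|I\setminus J|}F\big(\omega^{J\cup\{i:\,i>\max I\}}\big).$$
The first sum has the same expectation for $\omega$ and $\omega'$. In the second, the inner sum is at most $2^k$ in absolute value, and it vanishes if $\omega_i=\partial$ for some $i\in I$. For both $\omega$ and $\omega'$, the expectation of the second sum is thus bounded in absolute value by
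$$2^k\sum_{|I|=k}\prod_{i\in I}\PP(\omega_i\ne\partial)\le\frac{(k/(2e))^k}{k!}\le2^{-k}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}(i)]
Let $R(m)=U(m)-U(\mu)-(m-\mu)(f)$. By Lemma \ref{lemlin}, it is enough to show that $\sqrt NR(\mu_N)\to0$ in probability. In this proof $R^{(1)}(m,x)=\dU(m,x)-f(x)$, and constants do not depend on $N$.

\medskip
\textbf{FIRST STEP: localization.}\quad For $b\geq1$, $g=(w-b)^+$ and finitely many $\varphi_a\in C_b(\R^d)$, one of which is $w\wedge b$, consider the convex sets
$$O_t=\Big\{m\in\cP_\ell:\ \max_a|m(\varphi_a)-\mu(\varphi_a)|\le t,\ \ m(g)\le t\Big\}.$$
By the description of the $W_\ell$-topology, we can choose $\varepsilon>0$, $b$ and the $\varphi_a$ so that $\mu(g)<\varepsilon/2$ and $O_{3\varepsilon}\subset B(\mu,r)$. On $O_{3\varepsilon}$ we have $m(w)\le L:=b+3\varepsilon$. By \textbf{M2}, $\bar\nu_N\in O_\varepsilon$ for large $N$.

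Let $G(m)\in[0,1]$ be a smooth compactly supported function of $m(g)$ and the $m(\varphi_a)$, equal to $1$ on $O_\varepsilon$ and vanishing with its derivatives outside $O_{2\varepsilon}$. Set $V=GR$. Then, on all of $\cP_\ell$,
\begin{equation}\label{weighted}
|V|\le C,\qquad|V^{(1)}(m,x)|\le Cw(x),\qquad|V^{(1)}(m,x)-V^{(1)}(m',x)|\le Cw(x)\|m-m'\|_\ell^\alpha .
\end{equation}
On $O_{3\varepsilon}$ this follows from \textbf{RU2}, \textbf{RU5}, \eqref{ftc} and the product rule. It extends to $\cP_\ell$ because $O_{2\varepsilon}$ is at positive $\|\cdot\|_\ell$-distance from the complement of $O_{3\varepsilon}$.

Let $m_j$ be as in \eqref{path}. For $|\varphi|\le Cw$ and $t>0$, truncation gives
$$\E|m_j(\varphi)-\bar\nu_N(\varphi)|\le tN^{-1/2}+2\bar\nu_N\big(|\varphi|1_{\{|\varphi|>t\}}\big).$$
Only pairwise independence is used here, so the same bound holds with $\mu_N$ in place of $m_j$. Let $N\to\infty$ and then $t\to\infty$. By \textbf{M2}, for each $\delta>0$,
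\begin{equation}\label{wlln}
\max_{j\le N}\PP(W_\ell(m_j,\mu)>\delta)\to0,\qquad\PP(\mu_N\in O_\varepsilon)\to1 .
\end{equation}
It therefore suffices to prove that $\|V(\mu_N)\|_{L^2}=o(N^{-1/2})$.

\medskip
\textbf{SECOND STEP: the independent sample.}\quad We have $m_j\le\mu_N'+\bar\nu_N$ as measures. So, for large $N$, $\mu_N'\in O_{2\varepsilon}$ implies $m_j(g)\le3\varepsilon$ for all $j$. Apply Hoeffding's inequality to the bounded functions $\varphi_a$. Outside an event of probability at most $CNe^{-cN}$, either $V(\mu_N')=0$ or all the $m_j$ lie in $O_{3\varepsilon}$. In the latter case $|V(\mu_N')|\le|R(\mu_N')|$, and by \eqref{ftc}
$$R(\mu_N')=R(\bar\nu_N)+S+\sum_{j=1}^Nr_j,\qquad S=\frac1N\sum_{j=1}^N1_{\{m_{j-1}\in O_{3\varepsilon}\}}\int R^{(1)}(m_{j-1},\cdot)\,d\xi_j ,$$
where $r_j$ is the first-order Taylor remainder between $m_{j-1}$ and $m_j$.

Put $a_j=w(X_j')+\nu_j(w)$. As in \cite{FJ}, \textbf{RU5} and Jensen's inequality give
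$$|r_j|\le CN^{-1-\alpha}\int\big(w+w^{1-\alpha}a_j^\alpha\big)\,d(\delta_{X_j'}+\nu_j)\le CN^{-1-\alpha}a_j .$$
Since $\sum_ja_j\le2LN$ in the case considered, $\sum_j|r_j|\le CN^{-\alpha}$. Also $|R(\bar\nu_N)|\le C\|\bar\nu_N-\mu\|_\ell^{1+\alpha}=o(N^{-1/2})$.

By \textbf{RU2-3}, $R^{(1)}(m,x)^2\le\Theta(W_\ell(m,\mu))\,w(x)$ on $B(\mu,r)$, for a bounded non-decreasing function $\Theta$ with $\Theta(0+)=0$. As $S$ is a sum of martingale increments, \eqref{wlln} yields
$$N\,\E S^2\le\bar\nu_N(w)\max_{j\le N}\E\,\Theta(W_\ell(m_j,\mu))\longrightarrow0 .$$
Since $V$ is bounded and $\alpha>\frac12$, we conclude that
\begin{equation}\label{indL2}
\|V(\mu_N')\|_{L^2}=o(N^{-1/2}).
\end{equation}

\medskip
\textbf{THIRD STEP: removing the weight.}\quad For $\hat m\in\cP$ define
$$\Psi(\hat m)=\frac{w^{-1}\hat m}{\hat m(w^{-1})}\in\cP_\ell,\qquad\hat V=V\circ\Psi .$$
We claim that $\hat V\in\cC^{1+\alpha}$. If $m=\Psi(\hat m)$ and $\nu=\Psi(\hat\nu)$, then $\Psi(\hat m+t(\hat\nu-\hat m))=m+t'(\nu-m)$, where $t'/t\to\hat\nu(w^{-1})/\hat m(w^{-1})$ as $t\downarrow0$. Since $m(w)=1/\hat m(w^{-1})$, a derivative of $\hat V$ is
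$$\hat V^{(1)}(\hat m,y)=\frac{m(w)}{w(y)}\Big(V^{(1)}(m,y)-\int V^{(1)}(m,\cdot)\,dm\Big).$$
On $\{\hat m(w^{-1})\ge1/(2L)\}$, we have $m(w)\le2L$ and $\Psi$ is Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\ell$. By \eqref{weighted}, $\hat V^{(1)}$ is bounded and $\alpha$-H\"older on this set. It vanishes when $\hat m(w^{-1})<1/L$, so the claim follows.

\medskip
\textbf{FOURTH STEP: comparison with the independent sample.}\quad Let $n=\lfloor ck_N\rfloor$, where $c>0$ is so small that $2c\sup_N\bar\nu_N(w)\le1/(4e)$. Given the sample $X$, let $L_i,\tilde L_i$, $1\le i\le N$, be independent Poisson variables, $L_i$ and $\tilde L_i$ having mean $nw(X_i)/N$. Put
$$\Lambda=\sum_iL_i,\qquad Y=\hat V\Big(\frac1\Lambda\sum_iL_i\delta_{X_i}\Big)\ \text{ if }\Lambda\ge1,\qquad Y=0\ \text{ if }\Lambda=0 .$$
Define $\tilde Y$ in the same way from the $\tilde L_i$.

Given $X$, the variable $\Lambda$ is Poisson with mean $n\mu_N(w)\ge n$, so $\E[(1+\Lambda)^{-1}\mid X]\le1/n$. Given $X$ and $\Lambda\ge1$, the argument of $\hat V$ is distributed as the empirical measure of $\Lambda$ independent draws from $w\mu_N/\mu_N(w)$. The image of this last measure under $\Psi$ is $\mu_N$. By Lemma \ref{lemind} and Jensen's inequality,
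\begin{equation}\label{subsample}
\big|\E[Y\mid X]-V(\mu_N)\big|\le C\,\E[(1+\Lambda)^{-\alpha}\mid X]\le Cn^{-\alpha}.
\end{equation}

Set $\omega_i=(X_i,L_i,\tilde L_i)$ if $L_i+\tilde L_i>0$, and $\omega_i=\partial$ otherwise. The $\omega_i$ are $k_N$-wise independent, and
$$\sum_i\PP(\omega_i\ne\partial)\le2n\bar\nu_N(w)\le k_N/(4e).$$
Moreover $Y\tilde Y$ is a bounded function of $(\omega_i)_{i\le N}$, and $\E[Y\tilde Y]=\|\E[Y\mid X]\|_{L^2}^2$. By Lemma \ref{lembonf}, this number changes by at most $C2^{-k_N}$ when $X$ is replaced by the independent sample. Using \eqref{subsample} for both samples, we obtain
$$\|V(\mu_N)\|_{L^2}\le\|V(\mu_N')\|_{L^2}+Ck_N^{-\alpha}.$$
By \eqref{indL2} and \eqref{threshold} the right-hand side is $o(N^{-1/2})$, which completes the proof.
\end{proof}

\end{document}
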